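# CLASSIFYING REGRET UNDER RECOMMENDATION VISIBILITY

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that acts through recommendations relies on strategic receivers to run its experiments. Recent work gives a system in which public recommendations force linear regret and private ones permit logarithmic regret, although the known-model values agree. We determine every effect of this kind, for any number of receivers and any arrangement of overlapping message channels. Under worst-case sequential-equilibrium selection, an assignment of regret rates to architectures is attainable, up to universal constants, exactly when regret does not increase as more secrets can be kept from *groups* of receivers. Under favorable selection, the same holds with secrets from *individual* receivers. Assignments of the second kind are realized by systems whose bounds hold under every selection, and whose worst-case lower bounds survive reports and nonobedient mechanisms. Two models suffice for regret $T/2$ publicly and at most $9$ privately. For the original system, we find the private regret up to an additive constant and show that confidential reports can defeat its public lower bound.

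## 1 Introduction

Unknown dynamics are learned from the actions that are actually taken. When strategic receivers choose those actions, each receiver's choice depends on what it knows about the messages sent to the others. The visibility of recommendations can therefore decide what is learnable.

Anonymous (2027, Theorem 1) isolates this effect in a system with two receivers. Public and private recommendations have the same known-model value, yet their minimax regrets are $\Theta(T)$ and $\Theta(\log T)$. The public lower bound is stated for adverse equilibrium selection, obedient mechanisms, unobserved sender payoffs, and receivers who cannot report the model. That paper leaves the extension to reports unresolved.

Two questions follow. Which combinations of regret rates can visibility produce while known-model values stay fixed? Which of the restrictions above does a separation need? We contribute three results.

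**Classification of regret profiles.** We characterize, within universal factors at every horizon, the worst-case regrets that one system can have across all channel architectures (Theorem 1). Only one constraint links the architectures: $\mathsf B$ is at least as good as $\mathsf A$ when every channel of $\mathsf A$ is a union of channels of $\mathsf B$. Linear versus logarithmic regret is one profile in this classification.

**Selection-free and report-proof separation.** We also characterize the profiles attainable under all selections at once (Theorem 2). They can be realized with observed payoffs and with lower bounds that withstand arbitrary finite report protocols. With two models, the gap widens to linear versus bounded (Theorem 3).

**Exact analysis of the original system.** We determine its private minimax regret up to $O(1)$ (Theorem 4). On an explicit parameter range, one confidential bit per receiver reduces its public regret to $O(\log T)$ under every selection (Theorem 5).

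## 2 Related Work

Incentivized exploration asks which actions recommendations can induce (Mansour et al., 2022; Simchowitz & Slivkins, 2024), and how the disclosure of past data affects regret (Immorlica et al., 2020). The closest work is Anonymous (2027). We take from it the matched-oracle comparison, the obedience and regret criteria, and the device of placing an informative transition behind an action controlled through hidden payoff states.

Babichenko et al. (2021, Theorem 7) and Galperti & Perego (2025) rank communication structures in a known model by the pairs in which one receiver sees everything another sees. This is our individual-secret order, and our simulation under favorable selection is a multistage version of their secret-sharing argument. Babichenko et al. require selection to depend only on induced beliefs. An unrestricted selector can also use shares as correlation devices in the sense of Aumann (1974), and we show that this changes the order. For adverse selection in known models, see Mathevet et al. (2020) and Morris et al. (2024).

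Lattimore (2022) realizes every regret exponent in $[1/2,1]$ by an infinite partial-monitoring game, up to subpolynomial factors. Here a single system must realize a whole family of rates, with incentives alone determining which rate applies. Lehrer & Sorin (1997) generate private correlation from confidential inputs and a public announcement. Theorem 5 uses that idea and forces the necessary randomization in every equilibrium. Theorem 4 uses the sequential test of Wald (1945) and the cost-per-information principle of Graves & Lai (1997).

## 3 Model: Channels, Selection, and Regret

There are $n\ge2$ receivers. An *architecture* $\mathsf A$ is a family of nonempty subsets of $[n]$, called channels, that covers $[n]$. A message on a channel is seen by exactly its members. The public architecture is $\{[n]\}$, and the private architecture consists of the singletons. To *broadcast* a message is to copy it onto every channel.

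A *system* has finite action sets, finitely many stages per episode, and a countable model class $\Theta$. Each model specifies finitely supported initial and transition laws, receiver utilities, and a sender payoff $g_\theta\in[0,1]$. Utilities and payoffs depend only on states and actions, so there are no transfers. States have public and hidden parts.

Receivers know $\theta$ and maximize their utility in the current episode. They see public states, past actions, and their own channels. The learner does not know $\theta$ but logs all states, messages, and actions. Payoffs are *observed* if the function $g_\theta$ does not depend on $\theta$.

The learner knows the number $T$ of episodes and commits to a mechanism before each one. The mechanism draws finite channel messages from the history, and specifies a recommended action as a function of each receiver's information. Fix $\gamma>0$. A mechanism is *$\gamma$-obedient in $\theta$* if, when the others follow, following beats any other action with any continuation by at least $\gamma$ at every on-path information set. It is *obedient* if this holds in every model. An obedient algorithm uses only obedient mechanisms.

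The oracle value $V_{\theta,\mathsf A}$ is the supremum, over mechanisms $\gamma$-obedient in $\theta$, of the worst sequential-equilibrium payoff. A system is *matched* on a family $\mathfrak F$ of architectures if each of them has an obedient mechanism and $V_{\theta,\mathsf A}=V_\theta$ throughout $\mathfrak F$.

After each announcement, a *selector* picks a sequential equilibrium, using $\theta$, the past, and randomness. If $J_t$ is the expected payoff of that equilibrium, regret is $R_T=\sum_t[V_\theta-J_t]_+$. Taking infima over obedient algorithms, with $\sigma$ ranging over selectors, define

$$
R^{\rm adv}_{\mathsf A}(T)=\inf_{\rm alg}\sup_\theta\sup_\sigma\mathbb E R_T,
\qquad
R^{\rm fav}_{\mathsf A}(T)=\inf_{\rm alg}\sup_\theta\inf_\sigma\mathbb E R_T .
$$

The first is the criterion of Anonymous (2027).

A selector is *model-blind* if the law of the strategies it picks, given the past logs and the mechanism, does not depend on $\theta$. A mechanism *with reports* adds finitely many rounds before play, in which receivers send finite reports and the learner replies on the channels. Reports are confidential, but the learner may broadcast them, so public reports are included.

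## 4 Architecture-Induced Regret Profiles

An architecture matters through the secrets it can keep. Define its *group secrets* and *individual secrets* by

$$
\Sigma(\mathsf A)=\{(j,O):O\ne\varnothing,\ \text{some channel contains }j\text{ and is disjoint from }O\},
$$
$$
\Sigma_1(\mathsf A)=\{(j,i):(j,\{i\})\in\Sigma(\mathsf A)\}.
$$

The inclusion $\Sigma(\mathsf A)\subseteq\Sigma(\mathsf B)$ holds exactly when every channel of $\mathsf A$ is a union of channels of $\mathsf B$. For the forward direction, apply it to $(j,[n]\setminus c)$ for $j\in c\in\mathsf A$; the case $c=[n]$ holds because $\mathsf B$ covers $[n]$. The reverse direction is immediate.

A *rate* is a nondecreasing function $r$ on the positive integers with $r(1)=1$ and $r(T)/T$ nonincreasing. Examples are $1$, $1+\log T$, and $T^\alpha$ for $0\le\alpha\le1$. A *profile* assigns a rate $r_{\mathsf A}$ to each $\mathsf A\in\mathfrak F$. It is *$\Sigma$-monotone* if $\Sigma(\mathsf A)\subseteq\Sigma(\mathsf B)$ implies $r_{\mathsf B}\le r_{\mathsf A}$. Define $\Sigma_1$-monotonicity in the same way.

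**Theorem 1 (Classification under adverse selection).** *Fix $n\ge2$, $\gamma>0$, and any family $\mathfrak F$ of architectures.*

1. *Every system matched on $\mathfrak F$ has a $\Sigma$-monotone profile with*
$$\tfrac12r_{\mathsf A}(T)\le\max\{1,R^{\rm adv}_{\mathsf A}(T)\}\le r_{\mathsf A}(T)\qquad\text{for all }\mathsf A\in\mathfrak F,\ T\ge1.$$
2. *For every $\Sigma$-monotone profile there is a matched one-stage system, with observed payoffs and $V_\theta=1$, such that*
$$\tfrac1{12}r_{\mathsf A}(T)\le R^{\rm adv}_{\mathsf A}(T)\le\tfrac52r_{\mathsf A}(T)\qquad\text{for all }\mathsf A\in\mathfrak F,\ T\ge1.$$

The value $1$ is the largest possible payoff. The oracles therefore remain matched under favorable selection, without obedience, and with reports.

Three receivers show why groups matter. The architecture $\{\{1,2\},\{1,3\},\{2,3\}\}$ has the same individual secrets as the private one, so the two are equivalent in the order of Babichenko et al. Theorem 1 nevertheless gives a matched system with linear regret under the first and bounded regret under the second. With pairwise channels, anything that receiver 1 sees and receiver 3 does not is also seen by receiver 2. The selector can make receivers 1 and 2 coordinate on it.

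### 4.1 Selection-Free and Report-Proof Separation

That example depends on adverse selection. The next theorem identifies the separations that do not.

**Theorem 2 (Classification under every selection).** *Part 1 of Theorem 1 holds with $R^{\rm fav}$ and $\Sigma_1$ in place of $R^{\rm adv}$ and $\Sigma$.*

*Conversely, every $\Sigma_1$-monotone profile has a matched one-stage system, with observed payoffs and $V_\theta=1$, with the following properties for all $\mathsf A\in\mathfrak F$ and $T\ge1$. An obedient algorithm without reports has expected regret at most $\frac52r_{\mathsf A}(T)$ for every model and selector. Moreover, $\sup_\theta\mathbb ER_T\ge\frac16r_{\mathsf A}(T)$ holds*

- *(a) for every obedient algorithm and every selector;*
- *(b) for every algorithm without reports, obedient or not, and every model-blind selector;*
- *(c) for every algorithm with reports, obedient or not, against one fixed model-blind selector.*

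In the construction, each receiver $i$ forecasts an action of each other receiver $j$. It can instead pay a fixed cost to *probe*. If $i$ sees all of $j$'s messages, forecasting is better in every equilibrium. If $j$ can be told a secret from $i$, the learner can make probing uniquely optimal. The set of probes determines how much the transition reveals.

The sender's payoff depends on a separate action that every architecture controls fully. Visibility thus changes only the available experiments. All receivers share one utility, so every report protocol has an equilibrium with pure on-path play, in which reports create no secrets.

Realizing arbitrary rates uses a countable model class. The comparison of Anonymous (2027), with two models and unobserved payoffs, can be strengthened as well.

**Theorem 3 (Two models).** *Suppose a $\Sigma_1$-monotone profile uses only the rates $1$, $1+\log T$, and $T$. There is a matched one-stage system with two models, finitely many states, and unobserved payoffs, for which the conclusions of Theorem 2 hold with these bounds:*

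| $r_{\mathsf A}$ | Lower bound in (a)–(c) | Upper bound |
|---|---|---|
| $1$ | $1/2$ | $9$ |
| $1+\log T$ | $\frac13\log T$ | $8\log T+2$ |
| $T$ | $T/2$ | $T/2$ |

Appendix A proves the necessity statements. Appendices B and C give the constructions.

## 5 Exact Regret and Reports in the Two-Stage System

We now return to the system of Anonymous (2027, Theorem 1). Two receivers take binary actions at two stages, and $D_h$ indicates that their stage-$h$ actions differ. For $\theta=\pm\Delta$, the public states are

$$S_2\sim{\rm Bernoulli}(qD_1),\qquad S_3\sim{\rm Bernoulli}(\tfrac12+\theta S_2D_2).$$

Receiver $i$ earns $\mathbf 1\{A_{i,h}=W_h\}+\kappa(1-D_h)$ at stage $h$, where $W_h$ is a fresh hidden fair bit. Up to an additive constant, the sender earns $\theta x$, where $x=A_{1,2}+A_{2,2}-1$. The parameters satisfy $0<\kappa<\gamma/2<1/2$, $0<\Delta<1/2$, and $0<q\le1$. Put $\lambda=\log\frac{1+2\Delta}{1-2\Delta}$.

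**Theorem 4 (Exact private regret).** *For fixed parameters,*
$$R^{\rm adv}_{\rm priv}(T)=\frac{\kappa}{(1+\gamma-\kappa)\lambda}\log T+O(1).$$

The coefficient does not depend on $q$, because the learner needs to pay for disagreement only after seeing $S_2=1$. At $(\gamma,\kappa,q,\Delta)=(0.3,0.1,0.7,0.2)$ it is about $0.098$. The diagnose-then-commit algorithm of the earlier paper has coefficient about $11.0$ there.

**Theorem 5 (Confidential reports restore public learning).** *Suppose also that $\gamma+\kappa<1/2$, and let each receiver report one confidential bit at the start of an episode. Then a public algorithm has regret $O(\log T)$ against the same benchmark, under every selector. In every equilibrium of its mechanisms, on-path action recommendations are followed with margin at least $\gamma$.*

No margin is imposed on the reports. The mechanism makes them a game of matching pennies and then uses one as an encryption key. This parameter range includes the values above, so property (c) of Theorems 2 and 3 is one that the earlier system lacks. Both proofs are in Appendix D.

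## 6 Discussion

Equal known-model values place no restriction on regret beyond simulation of one architecture by another. Secret sharing is a valid simulation under favorable selection. Under adverse selection, only copying is valid in every system.

Three questions remain open. We do not classify all rates of finite model classes. The group-secret construction works by making a common optimum available, and we do not know whether access to experiments alone yields the same profiles. Finally, receivers who value future episodes could be rewarded with later information, which our lower bounds do not cover.

## A Simulation and Necessity

Zero-probability chance moves are pruned throughout. Besides Hoeffding's inequality and Wald's identity, the appendices use two standard facts.

- For laws $\mathbb P,\mathbb Q$ and an event $B$, we have $\mathbb P(B)+\mathbb Q(B^c)\ge\frac12e^{-{\rm KL}(\mathbb P\|\mathbb Q)}$ (Bretagnolle & Huber, 1979).
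- In a finite game with perfect recall, a consistent assessment is a sequential equilibrium if no change at a single information set is profitable there (Hendon et al., 1996).

**Lemma 6 (Simulation).** *In a matched system, $\Sigma(\mathsf A)\subseteq\Sigma(\mathsf B)$ implies $R^{\rm adv}_{\mathsf B}\le R^{\rm adv}_{\mathsf A}$, and $\Sigma_1(\mathsf A)\subseteq\Sigma_1(\mathsf B)$ implies $R^{\rm fav}_{\mathsf B}\le R^{\rm fav}_{\mathsf A}$.*

*Proof.* In the first case, copy the message of each $c\in\mathsf A$ onto all channels of $\mathsf B$ contained in $c$. Their union is $c$, so every receiver has the same information as before. The two games are isomorphic.

In the second case, identify the alphabet of each message $m_c$ with a cyclic group. At every stage, for every $c\in\mathsf A$ and $j\in c$, use fresh randomness to split $m_c$ into uniformly random summands. Send one on each channel of $\mathsf B$ containing $j$. Receiver $j$ recovers $m_c$. A receiver $i\notin c$ misses a summand, because $(j,i)\in\Sigma_1(\mathsf B)$, so the summands it sees are uniform whatever $m_c$ is.

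Given the entire original history, the law of the summands seen by a receiver therefore depends only on its original information. Suppose the others use summands only for decoding. The extra observations then leave its posterior on the original history unchanged, including under fully mixed profiles. Any strategy using them is equivalent to a randomized strategy of the original game. Hence obedience is preserved, and every sequential equilibrium lifts together with its trembles. The favorable selector can choose the lift. ∎

*Proof of necessity in Theorems 1 and 2.* Let $R$ be either minimax regret under a fixed architecture. Episode losses lie in $[0,1]$, so $R$ is nondecreasing and $R(S)\le S$. Restarting an algorithm gives $R(S)\le\lceil S/T\rceil R(T)\le2(S/T)R(T)$ for $S\ge T$. Define

$$r(T)=\max\Big\{1,\ \sup_{S\ge1}\min\{1,T/S\}R(S)\Big\}.$$

This is a rate, and $\max\{1,R\}\le r\le2\max\{1,R\}$. The map $R\mapsto r$ preserves order, so Lemma 6 gives monotonicity. ∎

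## B Selection-Free Access to Experiments

### B.1 The Forecasting Game

For each ordered pair $e=(j,i)$ of distinct receivers, nature draws a hidden fair sign $W_e$. Receiver $j$ chooses an *estimate* $a_e$ on the grid of step $1/K$ in $[-1,1]$, where $K=64$. Receiver $i$ chooses a *forecast* $f_e\in\{-1,0,1\}$ or the probe $f_e=\bot$.

Nature also draws hidden fair signs $U_0,U_1,U_{\rm ex}$. Receiver 1 chooses a *dial* $(d,z)\in\{0,1,{\rm ex}\}\times\{\pm1\}$. All signs are independent of each other and of a public context $X$. Every receiver has utility $8\gamma u$, where

$$
u=\mathbf 1\{z=U_d\}-\sum_e\big[K^2(a_e-W_e)^2+\ell(a_e,f_e)\big],
$$

with $\ell(a,\bot)=3/4$ and $\ell(a,f)=|a-f|$ otherwise. We work in units of $u$, so the required margin is $1/8$.

Let $P=\{e:f_e=\bot\}$. The law of the terminal state will depend on $(\theta,X,d,P)$. Given $X$, the receivers' game does not depend on $\theta$.

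**Lemma 7 (Access).** *Fix an architecture $\mathsf A$ and a context.*

1. *Every equilibrium of every mechanism without reports has $P\subseteq\Sigma_1(\mathsf A)$ almost surely.*
2. *Following is the only equilibrium of an obedient mechanism.*
3. *Fix $d$ and $P\subseteq\Sigma_1(\mathsf A)$. For $e=(j,i)\in P$, send $W_e$ on any one channel containing $j$ but not $i$. Broadcast $(d,U_d)$ and the other $W_e$. This gives an obedient mechanism that induces $(d,P)$.*
4. *Every mechanism with reports has a sequential equilibrium with $P\subseteq\Sigma_1(\mathsf A)$ almost surely.*

*Proof.* Count the dial as one coordinate. No term of $u$ involves two coordinates of the same receiver, so best responses can be computed coordinate by coordinate.

*Part 1.* Fix $e=(j,i)$, and let $\mu$ be $j$'s posterior mean of $W_e$. If $|a_e-\mu|\ge1/K$, one grid step toward $\mu$ lowers the expected quadratic loss by $2K|a_e-\mu|-1\ge1$. It changes $\ell$ by at most $1/K$. Hence every best response, to any strategies, satisfies

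$$|a_e-\mu|<1/K.\tag{1}$$

If $e\notin\Sigma_1(\mathsf A)$, then $i$ sees all of $j$'s messages and knows $\mu$. The forecast nearest to $\mu$ loses less than $1/2+1/K<3/4$, so $i$ does not probe.

*Part 2.* The recommended estimate satisfies (1), so any other estimate satisfying (1) is adjacent to it. Changing the others' strategies alters the comparison between adjacent estimates by at most $2/K<1/8$. The recommended estimate is therefore the unique best response to all strategies. The same holds for the dial, whose payoff involves no other receiver. Once the estimates are followed, obedience makes each recommended $f_e$ uniquely optimal.

*Part 3.* Recommend $(d,U_d)$ and $a_e=W_e$. Recommend $f_e=\bot$ for $e\in P$, and $f_e=W_e$ otherwise. Changing the dial loses at least $1/2$. Moving an estimate by $s\ge1$ steps loses at least $s^2-s/K$. For $e\in P$, the forecaster's information is independent of $W_e$, so every forecast has expected loss $1$, against $3/4$ for the probe. For $e\notin P$, changing $f_e$ loses at least $3/4$. Every deviation thus loses at least $1/4$.

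*Part 4.* Let $s$ be a pure strategy profile maximizing $\mathbb Eu$ in the finite game with reports. Along its path, each receiver's reports and actions are functions of the messages on its channels. If $e=(j,i)\notin\Sigma_1(\mathsf A)$, then $i$ can compute $a_e$ and forecast with loss at most $1/2$. By optimality, $s$ never probes $e$ on its path.

It remains to complete $s$ off its path. For small $\varepsilon>0$, consider behavior profiles giving every action probability at least $\varepsilon$. At information sets reached by $s$, require probability exactly $\varepsilon$ on each action that $s$ does not choose. Maximize $\mathbb Eu$ over this compact set. A subsequential limit of the maximizers and their Bayes beliefs, as $\varepsilon\to0$, is a consistent assessment.

At an information set not reached by $s$, a maximizer puts more than $\varepsilon$ only on locally optimal actions. The limit is therefore locally optimal there. The limit also has the same outcome as $s$, so it maximizes $\mathbb Eu$, which rules out profitable changes at reached information sets. It is a sequential equilibrium. ∎

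For setting (c), fix the selector given by part 4. In each of (a)–(c), we then have $P_t\subseteq\Sigma_1(\mathsf A)$. Moreover, $(d_t,P_t)$ is generated from the contexts so far, the earlier terminal states, and randomness independent of $\theta$. In (a), this follows from part 2. Call any rule with this information a *controller*. Conversely, parts 2 and 3 implement any controller with $P_t\subseteq\Sigma_1(\mathsf A)$, obediently and under every selector.

### B.2 A Task with Prescribed Regret

Suppose each set $P$ of pairs is assigned a rate $r_P$. Put

$$\phi_P(k)=\sup_{S\ge1}\frac{[r_P(S)-k]_+}{S}\in[0,1].$$

In the *erasure task*, the models are the nonempty finite binary strings. If $\theta$ has length $L$, the context $X$ is uniform on $[L]$.

- If $d\in\{0,1\}$, the terminal state is the reward $\mathbf 1\{d=\theta_X\}$.
- If $d={\rm ex}$, the reward is $0$. Nature draws a positive integer $\xi$ with $\Pr(\xi\ge k)=1/k$. The terminal state shows $\theta$ with its first $\lfloor L\phi_P(\xi)\rfloor$ bits erased.

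The loss of an episode is one minus its reward.

**Lemma 8 (Erasure bounds).** *Fix $T$ and $1\le\rho\le T$. A controller that always has $r_{P_t}(T)\ge\rho$ has worst-case expected total loss at least $\rho/6$. If $r_P(T)=\rho$, some controller using only $P$ has expected total loss at most $5\rho/2$ in every model.*

*Proof.* For the upper bound, let $\xi\ge\rho$. In the supremum defining $\phi_P(\xi)$, the terms with $S\le T$ vanish, and the others are at most $\rho/T$. Explore until the erased fraction is at most $\rho/T$. This takes at most $\lceil\rho\rceil\le2\rho$ episodes in expectation. Afterwards use the displayed bits, and guess uniformly at erased positions. The further expected loss is at most $\rho/2$.

For the lower bound, draw $\theta$ uniformly from $\{0,1\}^L$, and let $R$ be the expected total loss. Call an episode *lucky* if $d={\rm ex}$ and $\xi>\rho/2$. Let $p$ be the probability that some episode is lucky. An exploration costs $1$ and is lucky with probability at most $2/\rho$, so $p\le2R/\rho$.

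An unlucky exploration has $\phi_{P_t}(\xi)\ge\rho/(2T)$, so it erases the block $B=\{1,\dots,\lfloor L\rho/(2T)\rfloor\}$. Suppose no episode before $t$ is lucky. Then the history depends on the bits in $B$ only through $\theta_{X_1},\dots,\theta_{X_{t-1}}$. If $X_t$ is a new position in $B$, its bit is conditionally fair, and every dial has expected loss at least $1/2$. Given the past, such a position occurs with probability at least $\rho/(2T)-T/L$. Summing over $t$,

$$R\ge(1-p)\frac\rho4-\frac{T^2}{2L}\ge\frac\rho4-\frac R2-\frac{T^2}{2L}.$$

Letting $L\to\infty$ proves the claim. ∎

### B.3 Realizing Individual-Secret Profiles

Given a $\Sigma_1$-monotone profile, set

$$r_P(T)=\min\big(\{T\}\cup\{r_{\mathsf B}(T):\mathsf B\in\mathfrak F,\ \Sigma_1(\mathsf B)\subseteq P\}\big).$$

This is a rate. For $\mathsf A\in\mathfrak F$, monotonicity gives

$$r_P\ge r_{\mathsf A}\ \text{ whenever }P\subseteq\Sigma_1(\mathsf A),\qquad r_{\Sigma_1(\mathsf A)}=r_{\mathsf A}.\tag{2}$$

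*Proof of the converse in Theorem 2.* Attach the erasure task to the forecasting game, with its reward as the sender's payoff. Knowing $\theta$, the learner can implement $d=\theta_X$ and $P=\varnothing$ uniquely under any architecture. Hence the system is matched, $V_\theta=1$, and expected regret equals expected total loss. Lemmas 7 and 8, together with (2), give all the bounds. ∎

*Proof of Theorem 3.* Use the forecasting game without a context, with $\Theta=\{0,1\}$ and payoff $\mathbf 1\{d=\theta\}$. Again $V_\theta=1$. The terminal state is a bit. It equals $\theta$ with probability $3/4$ if $r_P$ is the constant rate, or if $r_P$ is the logarithmic rate and $d={\rm ex}$. Otherwise it is fair. We apply (2) in three cases.

*Linear rate.* Every controller sees the same law in both models, so the two regrets sum to at least $T$. A uniform choice of $d\in\{0,1\}$ attains $T/2$.

*Constant rate.* The first episode costs at least $1/2$ in some model. Using $P=\Sigma_1(\mathsf A)$ and the majority of past bits costs at most $\sum_{k\ge0}e^{-k/8}<9$.

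*Logarithmic rate.* Exploring $\lceil8\log T\rceil$ times with $P=\Sigma_1(\mathsf A)$ and committing to the majority costs at most $8\log T+2$. Conversely, let $R$ be a controller's larger regret. Only explorations are informative. Each costs $1$ and contributes divergence at most $\frac12\log3<1$, so the two history laws have divergence at most $R$. Applying Bretagnolle–Huber to each event $\{d_t\ne0\}$ gives $2R\ge\frac T2e^{-R}$. Hence $T\le4Re^R\le e^{3R}$. ∎

## C Group Secrets under Adverse Selection

### C.1 Auditing Hidden Correlation

We extend the forecasting game so that actions expose shared randomness. Put $\beta=1/(12n)$ and $M=2n^3$.

For each pair $j<k$, both receivers choose a *label* in $[M]$, and each earns $\gamma$ if the labels agree. Every third receiver $i$ audits the pair in one of two ways:

- It bets on $j$'s label, earning $\gamma/\beta$ if correct.
- It raises an *alarm*, earning $(1-\beta)\gamma/\beta$ if the two labels agree.

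These terms are added to the individual utilities. They involve only the new coordinates, so every equilibrium restricts to an equilibrium of the forecasting game.

An action profile *certifies* $(j,O)$ if every $i\in O$ probes $(j,i)$ and raises no alarm on $\{j,k\}$ for any $k\in O\setminus\{i\}$.

**Lemma 9 (Certification).** *Fix $\mathsf A$ and a context.*

1. *For each $(j,O)\in\Sigma(\mathsf A)$, some obedient mechanism certifies $(j,O)$ almost surely in every equilibrium.*
2. *Every obedient mechanism has a random equilibrium, independent of $\theta$, that follows the forecasting-game recommendations and has the following property. Conditional on any realized messages, with probability at least $1/2$ nothing outside $\Sigma(\mathsf A)$ is certified.*

*Proof.* Any mechanism of Lemma 7(3) stays obedient if it also recommends label $1$ and bets on $1$, because each deviation from these loses at least $\gamma$.

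*Part 1.* Take $P=\{(j,i):i\in O\}$, and send the corresponding signs on a channel that contains $j$ and is disjoint from $O$. Every equilibrium plays these probes. Members of $O$ see only the broadcast. Given the broadcast, the label of any $k\in O$ is therefore independent of $j$'s label.

For independent labels, the probability of agreement is at most the largest point mass of either label. An auditor in $O$ thus strictly prefers its best bet to the alarm.

*Part 2.* Let $m_{jk}$ be the tuple of messages on channels containing both $j$ and $k$. The selector draws independent uniformly random functions $h_{jk}$ from such tuples to $[M]$. Both receivers use the label $h_{jk}(m_{jk})$. Auditors best respond, raising the alarm whenever it is optimal. All other coordinates follow the recommendations. For every draw, this is a Bayes–Nash equilibrium of a one-shot game, and hence a sequential equilibrium.

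Fix the realized messages. Call $i$ *uncertain* about $\{j,k\}$ if its posterior gives each value of $m_{jk}$ mass at most $1-2\beta$. In that case the values split into two sets, each of mass at least $2\beta$. To see this, take one value of mass at least $2\beta$ if there is one. Otherwise collect values until their mass first reaches $2\beta$, leaving more than $1-4\beta\ge2\beta$.

If such an auditor raises no alarm, some label has posterior probability above $1-\beta$. That label carries a strict majority of the mass in both sets. The sets are hashed independently, and by symmetry a given label has a strict majority in a given set with probability at most $1/M$. The alarm therefore fails with probability at most $M\cdot M^{-2}=1/M$. There are fewer than $n^3$ audits. With probability at least $1/2$, every uncertain auditor raises its alarm.

On this event, suppose $(j,O)\notin\Sigma(\mathsf A)$ is certified, and pick $i\in O$. Every channel containing $j$ meets $O$. Thus $j$'s messages are determined by $i$'s messages and the tuples $m_{jk}$ for $k\in O\setminus\{i\}$. Receiver $i$ is uncertain about none of these pairs. It therefore assigns probability at least $1-2\beta(n-2)>5/6$ to one value of $j$'s messages, and hence to one value of $a_{(j,i)}$.

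The forecast nearest that value has expected loss below $\frac56\cdot\frac12+\frac16\cdot2=\frac34$. The recommended probe is then not a best response, contradicting obedience. ∎

### C.2 Realizing Group-Secret Profiles

*Proof of Theorem 1, part 2.* Use the audited game. A model is a pair $(\mathsf B,\theta)$, where $\mathsf B\in\mathfrak F$ and $\theta$ is a binary string. The context shows both $\mathsf B$ and $X$. The transition is that of the erasure task with $r_P=r_{\mathsf B}$ for every $P$.

The sender earns $1$ if the actions certify some $(j,O)\notin\Sigma(\mathsf B)$, and earns the erasure reward otherwise. This payoff is a known function of the log. Implementing $d=\theta_X$ shows that every oracle value is $1$.

For the upper bound, fix the architecture $\mathsf A$. The learner reads $\mathsf B$ from the context before signaling. If $\Sigma(\mathsf A)\not\subseteq\Sigma(\mathsf B)$, Lemma 9(1) gives zero regret. Otherwise $r_{\mathsf B}\le r_{\mathsf A}$, and Lemma 8 with $P=\varnothing$ gives regret at most $\frac52r_{\mathsf A}(T)$.

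For the lower bound, restrict to models with $\mathsf B=\mathsf A$. Use the selector of Lemma 9(2), with fresh functions in each episode. The resulting play is a controller for the erasure task. Given the model, past, mechanism, context, and messages, the erasure loss is determined, and the sender suffers it with probability at least $1/2$. By Lemma 8, worst-case regret is at least $r_{\mathsf A}(T)/12$. ∎

## D The Two-Stage System

Put $\mu=\gamma-\kappa$, $b=(1-\mu)/(1+\mu)$, and $c=2\kappa/(1+\mu)$. We use three facts from Anonymous (2027, Appendix A.1).

- **(F1)** For every obedient mechanism and model, the outcome law under following is that of some sequential equilibrium (their Lemma 8).
- **(F2)** Under following, every obedient mechanism satisfies $|\mathbb Ex|+c\Pr(D_2=1)\le b$ (their PS3 and PS4).
- **(F3)** The oracle value is $\Delta b$. For each sign, it is attained by an obedient public mechanism with a unique equilibrium outcome.

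Call an episode *informative* if $S_2D_2=1$. The values of $S_3$ in informative episodes may be drawn in advance as an i.i.d. sequence. Each contributes divergence $2\Delta\lambda$. The coefficient in Theorem 4 equals $c/(2\lambda)$.

### D.1 Exact Private Regret

*Proof of Theorem 4: lower bound.* Use the selector from (F1) and a uniform prior on the sign of $\theta$. Let $M_t$ be the posterior mean of that sign after $t$ episodes. For the mechanism of episode $t$, let $v_t=\mathbb Ex$, and let $p_t$ be the probability of being informative. Neither depends on $\theta$. By (F2), the conditional Bayes loss is

$$\Delta(b-M_{t-1}v_t)\ge\Delta\big[b(1-|M_{t-1}|)+cp_t-cp_t(1-|M_{t-1}|)\big].\tag{3}$$

Let $M^{(k)}$ be the posterior mean after $k$ terms of the i.i.d. sequence. Then $\mathbb E(1-|M^{(k)}|)$ is twice the Bayes error, which is at most $2e^{-2k\Delta^2}$. Each $k$ precedes at most one informative episode, so

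$$\sum_t\mathbb E\big[p_t(1-|M_{t-1}|)\big]\le\sum_{k\ge0}2e^{-2k\Delta^2}=O(1).$$

Let $N$ count the informative episodes, and put $\alpha=\mathbb E(1-|M_T|)$. Since $|M_t|$ is a submartingale, $\mathbb E(1-|M_{t-1}|)\ge\alpha$. Also, $\alpha$ is the sum of the two error probabilities of the Bayes test. Applying Bretagnolle–Huber and the chain rule in both directions, and averaging, gives $2\Delta\lambda\,\mathbb EN\ge\log(1/(2\alpha))$.

Summing (3), the Bayes regret is at least

$$\Delta bT\alpha+\frac c{2\lambda}\log\frac1{2\alpha}-O(1)\ge\frac c{2\lambda}\log T-O(1).$$

The last step sets $y=T\alpha$ and uses that $\Delta by-\frac c{2\lambda}\log(2y)$ is bounded below on $y>0$. ∎

*Proof of Theorem 4: upper bound.* Fix a small $\eta>0$ and define a mechanism $\pi^+$. At stage one, send conditionally independent private recommendations, each equal to $W_1$ with probability $(1+\gamma)/2$. At stage two, put $\varepsilon=\eta S_2$ and $a=b-(1+c)\varepsilon$.

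- If $W_2=1$, recommend $11$.
- If $W_2=0$, recommend $11$ with probability $a$, each of $10$ and $01$ with probability $\varepsilon$, and $00$ otherwise.

After any history, the second-stage margin of recommendation $1$ is

$$\frac{(1+\kappa)-a(1-\kappa)-\varepsilon(1+\kappa)}{1+a+\varepsilon}=\gamma.$$

Recommendation $0$ reveals $W_2$ and has margin at least $1$ for small $\eta$. A change in the other receiver's strategy alters a margin by at most $2\kappa<\gamma$. Following is thus strictly dominant at stage two.

The continuation values at $S_2=0$ and $S_2=1$ differ by $O(\eta)$. The first-stage margin is therefore at least $\gamma+\kappa\gamma^2-O(\eta)$ when the other receiver follows, and at least $\gamma-\kappa-O(\eta)$ in any case. For small $\eta$, the mechanism is obedient and has a unique equilibrium outcome. It is informative with probability $p=q\eta(1-\gamma^2)/2$, and $\mathbb Ex=\mathbb E(a+\varepsilon)=b-cp$. Let $\pi^-$ be its bitwise complement.

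Let $Z$ be the number of ones minus the number of zeros among the informative observations. Use $\pi^+$ when $Z\ge0$ and $\pi^-$ otherwise. Once $|Z|$ reaches $m=\lceil\lambda^{-1}\log T\rceil$, commit to the corresponding oracle.

By Wald's identity, the walk takes at most $m/(2\Delta)$ steps in expectation. Each step takes $1/p$ episodes on average. An episode costs $\Delta cp$, plus at most $2\Delta$ if the wrong sign is in use. The expected number of steps taken with the wrong sign is at most $\sum_{k\ge0}e^{-2k\Delta^2}=O(1)$. The walk exits on the wrong side with probability at most $e^{-\lambda m}\le1/T$. Total regret is at most $cm/2+O(1)=\frac c{2\lambda}\log T+O(1)$. ∎

### D.2 Confidential Reports

*Proof of Theorem 5.* Fix a small $\varepsilon>0$. The receivers report bits $k_1,k_2$. The learner announces a bit $m$ that equals $W_1$ with probability $\frac12+\varepsilon$ if $k_1=k_2$, and $\frac12-\varepsilon$ otherwise. It recommends $(m,1-m)$. If any other profile is played, it reveals nothing about $W_2$. If the recommendation is followed, it proceeds in one of two ways:

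- With probability $1-\varepsilon^2$, it announces and recommends $W_2$.
- With probability $\varepsilon^2$, it announces $W_2\oplus k_1$ and a bit $Y$ equal to $W_2$ with probability $(1+\gamma)/2$. It recommends the decrypted bit to receiver 1, and $Y$ to receiver 2.

Fix any sequential equilibrium.

*The first-stage recommendation is followed.* A receiver who knows $W_2$ plays it, with margin at least $1-\kappa>\gamma$. After the recommended profile, the continuation value is thus at least $1+\kappa-2\varepsilon^2$. After any other profile it lies in $[\frac12+\frac\kappa2,\frac12+\kappa]$, since uniform play guarantees the lower end. The first-stage target changes any comparison by at most $2\varepsilon$.

If the other receiver follows, following gains at least $\frac12-\kappa-2\varepsilon-2\varepsilon^2\ge\gamma$ for small $\varepsilon$. If the other deviates, following produces agreement and gains at least $\frac\kappa2-2\varepsilon>0$. Both receivers therefore follow, after any reports.

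*The first report is nearly uniform.* Put $y_i=\Pr(k_i=1)-\Pr(k_i=0)$. At stage one, receiver 1 prefers equal reports and receiver 2 prefers unequal ones. Reports affect stage two only on the branch of probability $\varepsilon^2$. Up to an error of at most $2\varepsilon^2$, the gain from reporting $1$ rather than $0$ is thus $2\varepsilon y_2$ for receiver 1, and $-2\varepsilon y_1$ for receiver 2.

If $|y_1|>\varepsilon$, then $y_2=-{\rm sign}(y_1)$. This forces $y_1={\rm sign}(y_2)$, a contradiction. Hence $|y_1|\le\varepsilon$.

*The encrypted branch is informative.* Receiver 1 decrypts and plays $W_2$. The bit $m$ is uniform given the reports, so stage one tells receiver 2 nothing about $k_1$. Its posterior odds that $W_2=Y$ are therefore at least

$$\frac{1+\gamma}{1-\gamma}\cdot\frac{1-\varepsilon}{1+\varepsilon}.$$

It follows $Y$ with margin at least $(1+\kappa)(\gamma-\varepsilon)\ge\gamma$ for small $\varepsilon$. Since $D_1=1$, every equilibrium is informative with probability $q\varepsilon^2(1-\gamma)/2$.

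Repeat this mechanism until $\lceil\log T/(2\Delta^2)\rceil$ informative observations have been collected. This takes $O(\log T)$ episodes in expectation. Their majority identifies the sign with error at most $1/T$. Committing to the corresponding public oracle from (F3) gives regret $O(\log T)$ under every selector. ∎
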